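# Sharp Compression Thresholds for MicroAdam: Two Bits of Error Feedback Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** MicroAdam (Modoranu et al., 2024) combines a $q$-contractive gradient compressor with an error buffer stored through an unbiased compressor of relative error $\omega$. Its convergence theorem requires $(1+\omega)q<1$, which excludes the compression levels used in its experiments. We prove convergence of the same algorithm, under the same remaining assumptions, whenever $(1+\omega^2)q^2<1$, and show that it can stall forever when $(1+\omega^2)q^2>1$. Below this threshold we determine the exact worst-case rate for the step size $T^{-1/2}$. For Top-K with randomized min–max rounding, we then remove the condition altogether: two bits per coordinate give the rate $O(\log T/\sqrt T)$ at every sparsity and in every dimension, while one bit can fail. With $\beta_2=1-1/T$, both convergence results give $O(1/\sqrt T)$.

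## 1 Introduction

Adam (Kingma and Ba, 2015) keeps two statistics per parameter, which is expensive for large models. MicroAdam (Modoranu et al., 2024) lowers this cost by passing only a sparse part of each gradient to the optimizer and keeping the rest in a quantized error buffer. Its main theorem bounds the average squared gradient norm after $T$ steps in dimension $d$ by $O(1/\sqrt T+d/T)$, provided that $(1+\omega)q<1$.

This hypothesis is restrictive. At 99% sparsity it requires $\omega<0.0051$. With quantization buckets of size 64, that means at least 11 bits per coordinate, whereas the experiments use 4. It is therefore natural to ask how coarsely the error can really be stored.

**Contributions.** We first consider general compressors. Put $q_\omega=(1+\omega)q$ and $\rho=q\sqrt{1+\omega^2}$. For fixed momentum parameters and step size $T^{-1/2}$, Theorems 1 and 2 give the following worst-case dependence on $T$.

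| Regime | Modoranu et al. (2024) | This paper |
|---|---|---|
| $q_\omega<1$ | $O(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| $q_\omega=1$ | not covered | $\Theta(T^{-1/2}\log T)$ |
| $\rho<1<q_\omega$ | not covered | $\Theta(T^{-1/2+1/p})$ |
| $\rho>1$ | not covered | no convergence |

Here $p>2$ solves $q^p[(1+\omega)^p+|1-\omega|^p]=2$. The slowdown in the middle rows can be avoided: taking $\beta_2=1-1/T$ gives $O(T^{-1/2})$ whenever $\rho<1$.

We then consider Top-K with randomized min–max rounding, the pair for which MicroAdam was designed. Theorem 3 proves convergence with any $b\ge2$ bits, at any sparsity and bucket size, although $\rho$ can then be arbitrarily large. Theorem 4 shows that $b=1$ does not suffice under the same assumptions.

In summary, we locate the threshold for general compressors and show that Top-K with min–max rounding remains stable far beyond it.

## 2 Related Work

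The closest work is Modoranu et al. (2024), whose analysis builds on Comp-AMS (Li et al., 2022). The private variant DP-MicroAdam (2025) retains the condition $q_\omega<1$. LDAdam (Robert et al., 2025) and the compressed-momentum scheme of Moayedikia (2026) have dimension-free bounds, but concern different updates and do not quantize the buffer. LoCo (Xie et al., 2024) quantizes its error and resets it periodically.

ConEF (Li et al., 2023) compresses the error buffer of SGD. Its Theorem 1 is stated without a condition linking the two compressors. Our example for Theorem 2(b) uses positively homogeneous compressors and applies to that method too, so some such condition is needed there as well.

Several of our tools come from earlier work. Lemma 1 is a summation-by-parts form of the virtual-iterate argument for error feedback (Stich et al., 2018; Karimireddy et al., 2019; Li et al., 2022). The exponent $p$ is the tail index of a random linear recursion (Kesten, 1973; Goldie, 1991), an idea applied to SGD iterates by Gürbüzbalaban et al. (2021). Yang et al. (2023) showed that unbounded gradients can slow AMSGrad (Reddi et al., 2018) through its running maximum. In our setting the gradients are bounded, and compression creates the large values. The choice $\beta_2=1-1/T$ follows Défossez et al. (2022), and the passage from drift to tails in Lemma 5 is in the spirit of Hajek (1982).

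## 3 The MicroAdam Algorithm

**Notation.** The loss is $f:\mathbb R^d\to\mathbb R$, the iterates are $\theta_t$, and the stochastic gradients are $g_t$. Unmarked norms are Euclidean. We measure convergence by
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2 .$$

**Algorithm Description.** We study Algorithm 3 of Modoranu et al. (2024), the version to which their theorem applies. Fix $\beta_1,\beta_2\in(0,1)$ and $\epsilon,\eta>0$, and set $e_1=m_0=v_0=\hat v_0=0$. With coordinatewise operations, step $t$ is
$$
\begin{aligned}
&a_t=g_t+e_t,\qquad \tilde g_t=\mathcal C(a_t),\qquad r_t=a_t-\tilde g_t,\qquad e_{t+1}=\mathcal Q(r_t),\\
&m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,\\
&\hat v_t=\max(\hat v_{t-1},v_t),\qquad \theta_{t+1}=\theta_t-\eta\, m_t/\sqrt{\hat v_t+\epsilon}.
\end{aligned}
$$
Each call to $\mathcal Q$ uses fresh randomness. We write $\mathcal F_t$ for the history before $g_t$ is drawn, and $\mathcal F'_t$ for the history just before $\mathcal Q(r_t)$ is drawn.

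**Algorithm Intuition.** A single step can multiply the buffer norm by $q_\omega$, but unbiasedness limits the root-mean-square factor to $\rho$. When $\rho<1<q_\omega$, the buffer is usually small and occasionally very large. The maximum $\hat v_t$ remembers these excursions, and their size determines the rate.

Min–max rounding behaves better because the stored buffer already lies on a grid. Rounding it again adds much noise only if the grid moves substantially. A large move can only take the grid's endpoints toward zero, and this decrease pays for the noise.

## 4 Convergence Guarantees for MicroAdam

### 4.1 Gradient and Error Compression

**Assumption 1.** For some $q\in[0,1)$ and all $x$, $\|\mathcal C(x)-x\|\le q\|x\|$.

**Assumption 2.** For some $\omega\ge0$ and all $x$, $\mathbb E\mathcal Q(x)=x$ and $\|\mathcal Q(x)-x\|\le\omega\|x\|$.

For $\alpha\ge2$, define the convex function
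$$\Lambda(\alpha)=\tfrac12q^\alpha\big[(1+\omega)^\alpha+|1-\omega|^\alpha\big],\qquad\text{so that }\Lambda(2)=\rho^2 .$$
If $\rho<1<q_\omega$, there is a unique $p>2$ with $\Lambda(p)=1$, and $\Lambda<1$ on $[2,p)$. For $\rho<1$ and $T\ge2$, set
$$\phi_T=\begin{cases}1,&q_\omega<1,\\ \log T,&q_\omega=1,\\ T^{1/p},&q_\omega>1.\end{cases}$$
In each case $\log 2\le\phi_T\le\sqrt T$ and $\phi_T/\sqrt T\to0$.

We also study two specific compressors.

*Top-K* keeps $k$ coordinates of largest magnitude, with arbitrary tie-breaking. Its best constant is $q=\sqrt{1-k/d}$.

*Min–max rounding with $b$ bits* uses a fixed partition of the coordinates into buckets of size at most $B$. Put $s=2^b-1$. On a bucket with minimum $\delta$ and maximum $\Delta$, each entry is rounded without bias to one of its two neighbors in the grid
$$\{\delta+j(\Delta-\delta)/s:\ 0\le j\le s\}.$$
Grid points, including $\delta$ and $\Delta$, are kept exactly. We allow any dependence between the roundings of different coordinates.

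On a bucket of size 64, the vector $(1,-1,0,\dots,0)$ has squared rounding error $62/s^2$, so $\omega\ge\sqrt{31}/s$. At $k=d/100$, the condition $q_\omega<1$ therefore forces $b\ge11$. For $b=4$, even $\rho$ exceeds one.

### 4.2 Convergence Guarantees for General Compressors

The remaining assumptions are also those of Modoranu et al. (2024). The constants $L,F,G,\sigma$ are positive.

**Assumption 3.** The gradient of $f$ is $L$-Lipschitz, and $f(\theta_1)-\inf f\le F$.

**Assumption 4.** For all $t$, $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(\theta_t)$ and $\|g_t\|\le G$.

**Assumption 5.** For all $t$, $\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$.

**Main Result.** Our upper bounds do not need Assumption 5. Our lower bounds satisfy it.

**Theorem 1 (Non-convex convergence rate).** *Suppose Assumptions 1–4 hold and $(1+\omega^2)q^2<1$. For $T\ge2$, $\eta=T^{-1/2}$ and any $\beta_2\in(0,1)$,*
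$$\mathcal R_T\le\frac{C\min\{\phi_T,\sqrt{1+(1-\beta_2)T}\}}{\sqrt T}\left(1+\sqrt{\frac d{(1-\beta_2)T}}+\frac{d\phi_T}{\sqrt T}\right),$$
*where $C$ depends only on $q,\omega,\beta_1,\epsilon,L,F,G$. If $\|\nabla f\|\le G$ on all of $\mathbb R^d$, the middle term in parentheses can be dropped.*

**Theorem 2 (Sharpness).** *Fix $q,\omega,L,F,G,\sigma$.*

*(a) Suppose $\rho<1$, and fix $\beta_1,\beta_2,\epsilon$. There is $c>0$ such that, for every $T\ge2$, some one-dimensional instance of Assumptions 1–5 has $\mathcal R_T\ge c\,\phi_T/\sqrt T$ when $\eta=T^{-1/2}$.*

*(b) Suppose $\rho>1$. There are $\gamma>0$ and a three-dimensional instance of Assumptions 1–5 on which $\|\nabla f(\theta_t)\|=\gamma$ for all $t$, whatever the values of $\eta,\beta_1,\beta_2,\epsilon$.*

**Discussion.** Our step size agrees with that of Modoranu et al. for large $T$. For fixed $\beta_2$, Theorem 1 gives
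$$\mathcal R_T=O\big(\phi_T/\sqrt T+d\phi_T^2/T\big).$$
This recovers their rate when $q_\omega<1$, and its leading term is independent of $d$ throughout $\rho<1$. For $\beta_2=1-1/T$, the dependence on $T$ is $O(T^{-1/2})$ in the whole region. At 99% sparsity, the admissible range of $\omega$ grows from about $0.005$ to about $0.1$.

On the boundary $\rho=1$, no polynomial rate holds for this step size and fixed $\beta_2$. Indeed, strict Jensen's inequality gives $\Lambda(\alpha)>1$ there for every $\alpha>2$. Slightly smaller values of $\omega$ thus give admissible instances with $p$ arbitrarily close to 2.

### 4.3 Convergence Guarantees for Top-K with Min–Max Rounding

Put $\kappa=d/k$ and $\nu=1+5\sqrt B/(2^b-1)$, and define
$$\Gamma_T=\frac1{\sqrt T}\left(F+\frac{L\kappa^{3/2}\nu^2G^2}{(1-\beta_1)\epsilon}\right)+\frac{d\kappa G^2\log T}{(1-\beta_1)\sqrt\epsilon\,T}.$$

**Theorem 3 (Two bits suffice).** *Suppose Assumptions 3 and 4 hold. Use Top-K with any $1\le k\le d$, and min–max rounding with any buckets and any $b\ge2$. Let $T\ge2$ and $\eta=T^{-1/2}$. For an absolute constant $c$, the following hold.*

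*(a) For every $\beta_2\in(0,1)$,*
$$\mathcal R_T\le c\,(\sqrt\epsilon+\kappa G\log T)\,\Gamma_T .$$

*(b) If $\beta_2\ge1-1/T$, then*
$$\mathcal R_T\le c\,(\sqrt\epsilon+\sqrt\kappa\,\nu G)\,\Gamma_T+\frac{c\,d\kappa^2G^2\log^2T}{T}.$$

**Theorem 4 (One bit does not).** *For $d=6$, $k=1$ and $b=1$, there are buckets, an instance of Assumptions 3–5, and $\gamma>0$ such that $\mathcal R_T\ge\gamma^2/2$ for all $T$ and all $\eta,\beta_1,\beta_2,\epsilon$.*

**Discussion.** Once $b\ge2$, the bit width enters the bound only through $\nu$. For $b=4$ and $B=64$, we have $\nu=11/3$. At fixed density and bucket size, the dimension appears only in terms of order $1/T$, up to logarithms. To our knowledge, this is the first guarantee for this algorithm that covers the sparsity, bit width and bucket size of the original experiments.

## 5 Limitations

Like the original theorem, our results concern the AMSGrad version with randomized rounding and bounded stochastic gradients. They do not cover the sliding-window implementation. We do not claim better constants when $q_\omega<1$.

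Theorem 2(a) is specific to the step size $T^{-1/2}$, and we do not know whether the logarithm in Theorem 3(a) is necessary. The noise in Theorem 4 depends on the current buffer. The assumptions permit this, but the example says nothing about one-bit storage under independent noise.

## References

- A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- DP-MicroAdam: Private and frugal algorithm for training and fine-tuning. arXiv:2511.20509, 2025.
- C. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1991.
- M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
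- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- B. Li, S. Zheng, P. Raman, A. Shrivastava, G. Giannakis. Contractive error feedback for gradient compression. arXiv:2312.08538, 2023.
- X. Li, B. Karimi, P. Li. On distributed adaptive optimization with gradient compression. *ICLR*, 2022.
- A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026.
- I.-V. Modoranu, M. Safaryan, G. Malinovsky, E. Kurtic, T. Robert, P. Richtárik, D. Alistarh. MicroAdam: Accurate adaptive optimization with low space overhead and provable convergence. *NeurIPS*, 2024.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- T. Robert, M. Safaryan, I.-V. Modoranu, D. Alistarh. LDAdam: Adaptive optimization from low-dimensional gradient statistics. *ICLR*, 2025.
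- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- X. Xie, Z. Lin, K.-C. Toh, P. Zhou. LoCo: Low-bit communication adaptor for large-scale model training. arXiv:2407.04480, 2024.
- J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

## A Deferred Proofs

Write $h_t=\nabla f(\theta_t)$, so that $\|h_t\|\le G$, and let $\zeta_t=e_{t+1}-r_t$. Define
$$P_t=\operatorname{diag}(\hat v_t+\epsilon)^{-1/2},\qquad D_t=P_{t-1}-P_t\succeq0,\qquad U_t=\eta P_tm_t,$$
$$w_t=e_t+\tfrac{\beta_1}{1-\beta_1}m_{t-1},\qquad \mu_t=P_{t-1}(g_t-h_t)+P_t\zeta_t .$$
Since $P_{t-1}$ is $\mathcal F_t$-measurable and $P_t$ is $\mathcal F'_t$-measurable, $\mathbb E[\mu_t\mid\mathcal F_t]=0$. All these variables are bounded on a finite horizon.

The updates give $m_t+w_{t+1}=w_t+g_t+\zeta_t$. Multiplying by $P_t$ and rearranging,
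$$P_tm_t=P_{t-1}h_t+\mu_t+(P_{t-1}w_t-P_tw_{t+1})-D_t(w_t+g_t).\tag{1}$$

Unless indicated otherwise, sums and maxima over $t$ run from 1 to $T$. Set
$$S=\sum_t\langle h_t,P_{t-1}h_t\rangle,\qquad N=\sum_t\langle h_t,\mu_t\rangle,$$
$$W=G+\max_{t\le T+1}\|w_t\|_\infty,\qquad H=\sqrt{\epsilon+\|\hat v_T\|_\infty}.$$
Directly from the definitions,
$$\sum_t\|h_t\|^2\le HS,\qquad H^2\le\epsilon+\min\Big\{\max_t\|\tilde g_t\|_\infty^2,\ (1-\beta_2)\sum_t\|\tilde g_t\|^2\Big\}.\tag{2}$$

### A.1 Intermediate Lemmas

**Lemma 1.** *Under Assumptions 3 and 4, let $\mathcal T_t=f(\theta_{t+1})-f(\theta_t)+\langle h_t,U_t\rangle$. Then $\mathcal T_t\le\frac L2\|U_t\|^2$, and*
$$S\le\frac F\eta+\frac1\eta\sum_t\mathcal T_t+\frac1{\sqrt\epsilon}\sum_t\min\{L\|U_t\|,2G\}\|w_{t+1}\|+\frac{dGW}{\sqrt\epsilon}-N .$$

*Proof.* The first claim is smoothness. For the second, take the inner product of (1) with $h_t$ and sum. The left side is at most $(F+\sum_t\mathcal T_t)/\eta$. Since $w_1=0$,
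$$\sum_t\langle h_t,P_{t-1}w_t-P_tw_{t+1}\rangle=\sum_{t<T}\langle h_{t+1}-h_t,P_tw_{t+1}\rangle-\langle h_T,P_Tw_{T+1}\rangle .$$
In the sum on the right, use $\|h_{t+1}-h_t\|\le\min\{L\|U_t\|,2G\}$ and $\|P_t\|\le\epsilon^{-1/2}$. The boundary term and the terms containing $D_t$ have total absolute value at most
$$GW\Big(\operatorname{tr}P_T+\sum_t\operatorname{tr}D_t\Big)=GW\operatorname{tr}P_0=dGW/\sqrt\epsilon.\qquad\square$$

The next two lemmas use only Assumptions 1 and 2 and the bound $\|g_t\|\le G$. Put $y_t=\|a_t\|$ and $A_t=\|e_{t+1}\|/y_t$, with $A_t=0$ if $y_t=0$. Then
$$y_1\le G,\qquad y_{t+1}\le A_ty_t+G,\qquad 0\le A_t\le q_\omega.\tag{3}$$

**Lemma 2.** *For every $\alpha\ge2$, $\mathbb E[A_t^\alpha\mid\mathcal F'_t]\le\Lambda(\alpha)$.*

*Proof.* Condition on $\mathcal F'_t$. If $r_t=0$, then $A_t=0$. Otherwise $X=\langle r_t,\zeta_t\rangle/\|r_t\|^2$ has mean zero and lies in $[-\omega,\omega]$. Expanding $\|r_t+\zeta_t\|^2$ gives
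$$A_t^\alpha\le q^\alpha(1+\omega^2+2X)^{\alpha/2}.$$
The right side is convex in $X$. Its expectation is therefore at most the average of its values at $\pm\omega$, which is $\Lambda(\alpha)$. $\square$

Let $\psi(x)=x^2$ on $[0,1]$ and $\psi(x)=2x-1$ for $x>1$. This function is increasing, convex and 2-Lipschitz, and
$$\min\{x,x^2\}\le\psi(x)\le\min\{2x,x^2\},\qquad\psi(3x)\le9\psi(x).$$

**Lemma 3.** *Suppose $\rho<1$, and put $K=G/(1-\rho)$. For a constant $C$ depending only on $q,\omega,G$:*

1. *$\mathbb Ey_t^2\le K^2$ for every $t$.*
2. *$\mathbb E\max_ty_t^2\le C\phi_T^2$.*
3. *If $\eta=T^{-1/2}$, then $Z=\sum_t\psi(\eta y_t)$ satisfies $\mathbb EZ^2\le C$.*

*Proof.* **Part 1.** By (3), Lemma 2 and Minkowski's inequality, $(\mathbb Ey_{t+1}^2)^{1/2}\le\rho(\mathbb Ey_t^2)^{1/2}+G$. The claim follows by induction.

**Part 2.** If $q_\omega<1$, then $y_t\le G/(1-q_\omega)$ always.

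If $q_\omega=1$, choose $\lambda>0$ with $\rho e^{\lambda G}<1$. Convexity gives $e^{\lambda A_ty_t}\le A_te^{\lambda y_t}+1$, and $\mathbb E[A_t\mid\mathcal F'_t]\le\rho$. Hence
$$\mathbb Ee^{\lambda y_{t+1}}\le e^{\lambda G}\big(\rho\,\mathbb Ee^{\lambda y_t}+1\big).$$
These moments are uniformly bounded, so $\mathbb P(\max_ty_t>y)\le\min\{1,CTe^{-\lambda y}\}$. Integrating against $2y\,dy$ gives $C\log^2T$.

If $q_\omega>1$, put $\alpha=\max\{2,p-1\}$ and $\lambda=\Lambda(\alpha)^{1/\alpha}<1$. By Lemma 2, the conditional $L^p$ and $L^{p-1}$ norms of $A_t$ are at most $1$ and $\lambda$, respectively. Let $\Phi(y)=y^p+c_1y^{p-1}$, where $c_1(1-\lambda^{p-1})=pG+1$. Minkowski's inequality gives
$$\mathbb E[\Phi(y_{t+1})\mid\mathcal F'_t]\le(y_t+G)^p+c_1(\lambda y_t+G)^{p-1}.$$
As a function of $y=y_t$, the right side minus $\Phi(y)$ is continuous and equals $-(1+o(1))y^{p-1}$ as $y\to\infty$. It is thus bounded above by some $C_1>0$.

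Consequently $\Phi(y_t)+C_1(T-t)$ is a nonnegative supermartingale for $1\le t\le T$. The maximal inequality gives $\mathbb P(\max_ty_t>y)\le\min\{1,CTy^{-p}\}$. Since $p>2$, integration gives $CT^{2/p}$.

**Part 3.** Fix $t$, and define $\bar y_t=0$ and $\bar y_{j+1}=A_j\bar y_j+G$ for $j\ge t$. Then
$$y_j\le y_t\prod_{i=t}^{j-1}A_i+\bar y_j .$$
Given $\mathcal F'_t$, the product has mean at most $\rho^{j-t}$, and $\bar y_j^2$ has mean at most $K^2$, as in Part 1. Using $\psi(x+x')\le2x+x'^2$ and $\eta^2T=1$, we obtain
$$\mathbb E\Big[\sum_{j=t}^T\psi(\eta y_j)\,\Big|\,\mathcal F'_t\Big]\le\frac{2\eta y_t}{1-\rho}+K^2 .$$
Since $Z^2\le2\sum_t\psi(\eta y_t)\sum_{j\ge t}\psi(\eta y_j)$, it follows that
$$\mathbb EZ^2\le2\sum_t\mathbb E\Big[\psi(\eta y_t)\Big(\frac{2\eta y_t}{1-\rho}+K^2\Big)\Big]\le2\Big(\frac4{1-\rho}+K^2\Big)\eta^2\sum_t\mathbb Ey_t^2\le C.\qquad\square$$

The next two lemmas concern the compressors of Theorem 3, so $s\ge3$. For a bucket $J$, define
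$$R_J(x)=\Big|\min_{i\in J}x_i\Big|+\Big|\max_{i\in J}x_i\Big|,$$
and put
$$M_t=\|e_t\|_\infty,\qquad V_t=\|e_t\|^2+\frac1{2s}\sum_J|J|\,R_J(e_t)^2 .$$
Rounding preserves the extremes of each bucket. Thus $e_t$ lies on the grids determined by its own extremes, and $M_{t+1}=\|r_t\|_\infty$ and $R_J(e_{t+1})=R_J(r_t)$ are $\mathcal F'_t$-measurable. The definitions of $V_t$ and Top-K give
$$V_t\le2dM_t^2,\qquad kM_{t+1}^2\le\|\tilde g_t\|^2,\qquad\|a_t\|^2\le\kappa\|\tilde g_t\|^2,\qquad M_{t+1}\le M_t+G.\tag{4}$$

**Lemma 4.** *For every $t$,*
$$\mathbb E[V_{t+1}\mid\mathcal F'_t]\le V_t-\tfrac12\|\tilde g_t\|^2+4\kappa\nu^2G^2 .$$
*In particular, $\sum_t\mathbb E\|\tilde g_t\|^2\le8\kappa\nu^2G^2T$.*

*Proof.* Fix a bucket $J$. Let $\delta,\Delta$ be the extremes of $e_t$ on $J$, and let $\delta',\Delta'$ be those of $r_t$. Put $R=|\delta|+|\Delta|$, $R'=|\delta'|+|\Delta'|$ and $G_J=\max_{i\in J}|g_{t,i}|$.

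**Bounding the motion of the grid.** Each $r_{t,i}$ equals either $0$ or $e_{t,i}+g_{t,i}$. Therefore
$$\min\{0,\delta\}-G_J\le\delta'\le\max\{0,\delta\}+G_J,$$
where the upper bound uses a coordinate with $e_{t,i}=\delta$. Choose $z$ between $0$ and $\delta$ with $|\delta'-z|\le G_J$. Then
$$|\delta'-\delta|\le G_J+|\delta|-|z|\le|\delta|-|\delta'|+2G_J .$$
The same argument applies to $\Delta$, so
$$|\delta'-\delta|+|\Delta'-\Delta|\le R-R'+4G_J.\tag{5}$$
Each grid point is a fixed convex combination of the endpoints, so it moves by at most this amount.

**Bounding the rounding variance.** The new grid has spacing $u\le R'/s\le2M_{t+1}/s$. Rounding an entry $x\in[l,l+u]$ has variance $(x-l)(l+u-x)$. This is at most $u^2/4$, and also at most $u$ times the distance from $x$ to the grid.

If Top-K does not select $i\in J$, then $r_{t,i}$ is within $G_J$ of the old grid. By (5), its rounding variance is at most
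$$\frac{R'}s(R-R'+5G_J)\le\frac{R^2-R'^2}{2s}+\frac{10}sM_{t+1}G_J.\tag{6}$$
Each of the $k$ selected coordinates has variance at most $M_{t+1}^2/s^2$. Both sides of (6) are nonnegative by (5), so we may add its right side to this bound as well.

**Summing.** The conditional mean of $\|e_{t+1}\|^2$ is $\|r_t\|^2$ plus the sum of the variances. The terms $R^2-R'^2$ from (6) cancel the change in the second part of $V_t$. This leaves
$$\mathbb E[V_{t+1}\mid\mathcal F'_t]-V_t\le\|r_t\|^2-\|e_t\|^2+\frac{kM_{t+1}^2}{s^2}+\frac{10}sM_{t+1}\sum_J|J|G_J .$$
Since $\|r_t\|^2=\|a_t\|^2-\|\tilde g_t\|^2$ and $e_t=a_t-g_t$, we have $\|r_t\|^2-\|e_t\|^2\le2G\|a_t\|-\|\tilde g_t\|^2$. By Cauchy–Schwarz, $\sum_J|J|G_J\le\sqrt{dB}\,G$. Now (4) gives
$$\mathbb E[V_{t+1}\mid\mathcal F'_t]-V_t\le-(1-s^{-2})\|\tilde g_t\|^2+2\sqrt\kappa\,\nu G\|\tilde g_t\| .$$
The last term is at most $\frac14\|\tilde g_t\|^2+4\kappa\nu^2G^2$, and $1-s^{-2}\ge\frac34$. This proves the first claim. The second follows by summing, since $V_1=0$ and $V_{T+1}\ge0$. $\square$

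**Lemma 5.** *Let $n=\lceil64\kappa\rceil$ and $M^*=\max_{t\le T+1}M_t$. For every integer $j\ge1$,*
$$\mathbb P(M^*>2jnG)\le T2^{-j}.$$

*Proof.* Put $y=jnG$. Since $\nu\le3\sqrt d$ and $y\ge12\kappa G$, we have $4\kappa\nu^2G^2\le ky^2/4$. By (4), the drift in Lemma 4 is at most $-ky^2/4$ on the $\mathcal F'_t$-measurable event $\{M_{t+1}>y\}$.

Fix $t$, and let $\mathcal E_i$ be the event that $M_{t+1},\dots,M_{t+i}$ all exceed $y$, with $\mathcal E_0$ the whole space. These events decrease, and $\mathcal E_i\in\mathcal F'_{t+i-1}$. Hence
$$\mathbb E[V_{t+i}\mathbf 1_{\mathcal E_i}\mid\mathcal F_t]\le\mathbb E[V_{t+i-1}\mathbf 1_{\mathcal E_{i-1}}\mid\mathcal F_t]-\frac{ky^2}4\,\mathbb P(\mathcal E_i\mid\mathcal F_t).$$
Sum over $1\le i\le n$. On $\{M_t\le2y\}$ we have $V_t\le8dy^2$, and so
$$\mathbb P(\mathcal E_n\mid\mathcal F_t)\le32\kappa/n\le\tfrac12.\tag{7}$$

Suppose $M$ first exceeds $2y$ at a specified time $t^*$. It starts at zero and grows by at most $G$ per step, so $t^*>jn$ and its last $jn$ values all exceed $y$. These values form $j$ consecutive windows of length $n$, each preceded by a value at most $2y$. By (7) and successive conditioning, this has probability at most $2^{-j}$. Sum over $2\le t^*\le T+1$. $\square$

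### A.2 Non-convex Analysis

**Proof of Theorem 1.** Here $C$ may change from line to line, but depends only on the parameters listed in the theorem. We bound $S$ and $H$ in $L^2$.

**Bounding the two sums in Lemma 1.** For each coordinate,
$$|m_{t,i}|\le\max_{j\le t}|\tilde g_{j,i}|\le\sqrt{\hat v_{t,i}/(1-\beta_2)} .$$
Thus $\|U_t\|\le\ell:=\eta\sqrt{d/(1-\beta_2)}$. Put $z_t=\eta(y_t+\|m_t\|)$. Then $\|U_t\|\le z_t/\sqrt\epsilon$ and $\eta\|w_{t+1}\|\le Cz_t$. It follows that
$$\mathcal T_t\le C(1+\ell)\psi(z_t),\qquad\eta\min\{L\|U_t\|,2G\}\|w_{t+1}\|\le C\psi(z_t).$$
If $\|\nabla f\|\le G$ everywhere, then also $\mathcal T_t\le2G\|U_t\|$, so $\ell$ can be omitted here and below.

Since $\|\tilde g_j\|\le2y_j$, we have $z_t\le3\sum_{j\le t}\pi_{tj}\eta y_j$, where
$$\pi_{tj}=\tfrac13\mathbf 1_{\{j=t\}}+\tfrac23(1-\beta_1)\beta_1^{t-j}.$$
All row and column sums of $\pi$ are at most one. Convexity, $\psi(0)=0$ and $\psi(3x)\le9\psi(x)$ therefore give $\sum_t\psi(z_t)\le9Z$.

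**Bounding the remaining terms.** We have $W\le G+C\max_ty_t$. Also $\|\zeta_t\|\le\omega y_t$, so Lemma 3 gives $\mathbb E\|\mu_t\|^2\le C$. Orthogonality of martingale differences yields $\mathbb EN^2\le CT$. Since $S\ge0$, Lemmas 1 and 3 now imply
$$(\mathbb ES^2)^{1/2}\le C\big(\sqrt T(1+\ell)+d\phi_T\big).$$
By (2) and Lemma 3,
$$(\mathbb EH^2)^{1/2}\le C\min\big\{\phi_T,\sqrt{1+(1-\beta_2)T}\big\}.$$
Finally $\mathcal R_T\le\mathbb E[HS]/T$ by (2), and Cauchy–Schwarz completes the proof. $\square$

**Proof of Theorem 3.** Here $c$ denotes absolute constants. Put $Y=\sum_t\|\tilde g_t\|^2$. Jensen's inequality gives $\sum_t\|m_t\|^2\le Y$, and (4) gives $\sum_t\|e_{t+1}\|^2\le\kappa Y$. The two sums in Lemma 1 therefore contribute at most
$$\frac{\eta L}\epsilon\sum_t\Big(\tfrac12\|m_t\|^2+\|m_t\|\|w_{t+1}\|\Big)\le\frac{2\eta L\sqrt\kappa}{(1-\beta_1)\epsilon}\,Y .$$
Since $\|\tilde g_t\|_\infty\le M^*+G$, we have $W\le(M^*+G)/(1-\beta_1)$. Lemma 5 gives $\mathbb EM^*\le c\kappa G\log T$, and Lemma 4 bounds $\mathbb EY$. As $\mathbb EN=0$, Lemma 1 yields $\mathbb ES\le cT\Gamma_T$.

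If $H\le H_0$ on an event $\mathcal G$, where $H_0$ is deterministic, then (2), $S\ge0$ and $\|h_t\|\le G$ give
$$\mathcal R_T\le cH_0\Gamma_T+G^2\,\mathbb P(\mathcal G^c).\tag{8}$$

**Part (a).** Let $\bar M=2nG\lceil2\log_2T\rceil\le c\kappa G\log T$. By Lemma 5, the event $\{M^*\le\bar M\}$ fails with probability at most $1/T$. On it, $H\le\sqrt\epsilon+\bar M+G$. Apply (8), and note that $G^2/T\le c\sqrt\epsilon\,\Gamma_T$.

**Part (b).** Since $M_{t+1}$ is $\mathcal F'_t$-measurable,
$$N'=\sum_t\mathbf 1_{\{M_{t+1}\le\bar M\}}\big(V_{t+1}-\mathbb E[V_{t+1}\mid\mathcal F'_t]\big)$$
is a sum of martingale differences. On $\{M_{t+1}\le\bar M\}$, (4) gives $V_{t+1}^2\le4d\bar M^2\kappa\|\tilde g_t\|^2$. Hence $\mathbb EN'^2\le32d\bar M^2\kappa^2\nu^2G^2T$. By Chebyshev's inequality, the event
$$\mathcal G=\{M^*\le\bar M,\ N'\le\kappa\nu^2G^2T\}$$
fails with probability at most $cd\kappa^2\log^2T/T$.

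On $\mathcal G$, summing Lemma 4 gives $Y/2\le4\kappa\nu^2G^2T+N'$, so $Y\le10\kappa\nu^2G^2T$. Since $1-\beta_2\le1/T$, (2) gives $H^2\le\epsilon+10\kappa\nu^2G^2$. Apply (8). $\square$

### A.3 Lower Bounds

All instances start at $\theta_1=0$. Put $\sigma_0=\min\{\sigma,G/2\}$. For $0<\gamma\le\gamma_0:=\min\{G/2,\sqrt{LF}\}$, let $f_\gamma:\mathbb R\to\mathbb R$ have derivative
$$f'_\gamma(x)=\min\Big\{\gamma,\ \max\Big\{0,\ \gamma+L\Big(x+\frac F{2\gamma}\Big)\Big\}\Big\}.$$
This function is $L$-smooth and has slope $\gamma$ on $[-F/(2\gamma),\infty)$. Moreover,
$$f_\gamma(0)-\inf f_\gamma=F/2+\gamma^2/(2L)\le F.$$
Below, $\xi_t$ and $\chi_t$ are independent uniform signs.

**Proof of Theorem 2(a).** Take $f=f_\gamma$ and, at step $t$,
$$\mathcal C(x)=(1-q)x,\qquad\mathcal Q(x)=(1+\omega\xi_t)x,\qquad g_t=f'_\gamma(\theta_t)+\sigma_0\chi_t .$$
Assumptions 1–5 hold. We analyze the auxiliary run with $g_t=\gamma+\sigma_0\chi_t$, which agrees with the actual run while $|\theta_t|\le F/(2\gamma)$. In the auxiliary run,
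$$a_{t+1}=X_ta_t+\gamma+\sigma_0\chi_{t+1},\qquad X_t=q(1+\omega\xi_t).$$
Constants may now depend on $\beta_2$ and $\sigma$, but not on $T$ or $\gamma$.

**Bounding the preconditioner.** We claim that
$$\sum_{t=0}^{T-1}\mathbb EP_t\le CT/\phi_T.\tag{9}$$
This is immediate if $q_\omega<1$. Otherwise let $Y_t=\max_{j\le t}|a_j|$. Since $\hat v_t\ge(1-\beta_2)(1-q)^2Y_t^2$, we have $P_t\le C\min\{1,1/Y_t\}$.

Let $a^0$ be the same process with $\gamma=0$, and put $\pi(n,y)=\mathbb P(\max_{j\le n}|a^0_j|\ge y)$. Condition on the history before a window of $n$ steps. Within the window, $a$ is a fresh copy of $a^0$ plus a process that does not depend on the window's signs $\chi$. Reversing these signs negates the copy, and $\max\{|x+x'|,|x-x'|\}\ge|x'|$. Thus $|a|$ reaches $y$ in each window with conditional probability at least $\pi(n,y)/2$. Its hitting time has mean at most $2n/\pi(n,y)$, so
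$$\mathbb P(Y_t<y)\le\frac{2n}{t\,\pi(n,y)}.\tag{10}$$

Suppose $q_\omega=1$. If all signs are positive, then $a_n^0=n\sigma_0$, so $\pi(n,n\sigma_0)\ge4^{-n}$. For $t\ge2$, take $n=\lceil\frac14\log_2t\rceil$. Then (10) gives
$$\mathbb EP_t\le C(1/n+n/\sqrt t)\le C/\log t,$$
which implies (9).

Suppose $q_\omega>1$. Then $\mathbb E|X_t|^p=\Lambda(p)=1$. For a uniform sign $\chi$, Jensen's inequality gives
$$\mathbb E|x+\sigma_0\chi|^p\ge(x^2+\sigma_0^2)^{p/2}\ge|x|^p+\sigma_0^p .$$
Hence $|a_j^0|^p-\sigma_0^pj$ is a submartingale, starting from $a^0_0=0$. Let $\tau$ be the first time that $|a_j^0|\ge y$. Stopping at $\min\{\tau,n\}$ and letting $n\to\infty$ gives $\sigma_0^p\,\mathbb E\tau\le(q_\omega y+\sigma_0)^p$.

For $y\ge1$, we therefore have $\pi(n,y)\ge1/2$ for some $n\le Cy^p$. By (10),
$$\mathbb EP_t\le C\int_1^\infty\mathbb P(Y_t<y)\frac{dy}{y^2}\le C\int_1^\infty\min\Big\{1,\frac{y^p}t\Big\}\frac{dy}{y^2}\le Ct^{-1/p}.$$
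This proves (9) in the last case.

**Bounding the displacement.** Summing (1) with $h_t=\gamma$ gives
$$\max_t|\theta_t|\le\eta\gamma\sum_{t=0}^{T-1}P_t+\eta\max_t\Big|\sum_{j\le t}\mu_j\Big|+\frac{\eta W}{\sqrt\epsilon}.$$
By Lemma 3 and Doob's inequality, the last two terms have expectation at most $C$. Hence (9) gives $\mathbb E\max_t|\theta_t|\le C(\gamma\sqrt T/\phi_T+1)$.

Choose $\gamma^2=c_0\phi_T/\sqrt T\le c_0$. By Markov's inequality,
$$\mathbb P\Big(\max_t|\theta_t|>\frac F{2\gamma}\Big)\le\frac{2C}F\big(c_0+\sqrt{c_0}\big).$$
For a small constant $c_0\le\gamma_0^2$, this is at most $1/2$. On the complementary event the two runs coincide, and every $f'_\gamma(\theta_t)$ with $t\le T$ equals $\gamma$. Thus $\mathcal R_T\ge\gamma^2/2$. $\square$

**Proof of Theorem 2(b).** Write $x=(z,y)\in\mathbb R\times\mathbb R^2$. If $y\ne0$ and $|z|\le q\|x\|$, let $\lambda\in[0,1]$ solve $z^2+\lambda^2\|y\|^2=q^2\|x\|^2$, and set
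$$\mathcal C(x)=(0,(1-\lambda)y).$$
Otherwise set $\mathcal C(x)=x$. At step $t$, let
$$\mathcal Q(x)=x+\omega\xi_t\|x\|\,(0,y^\perp),$$
where $y^\perp$ is $y/\|y\|$ rotated by a right angle, or a fixed unit vector if $y=0$. Assumptions 1 and 2 hold, and $\|\mathcal Q(x)\|=\sqrt{1+\omega^2}\,\|x\|$.

Take $f(\theta)=f_\gamma(\theta^{(1)})$. Add the noise $(0,\sigma_0\chi_1,0)$ to the first gradient, and use exact gradients afterwards. Since $\rho>1$, we can choose $\gamma\in(0,\gamma_0]$ with $\gamma t\le q\sigma_0\rho^{t-1}$ for every $t\ge1$. We show by induction that
$$\theta_t^{(1)}=m_{t-1}^{(1)}=0,\qquad a_t^{(1)}=\gamma t,\qquad\|a_t\|\ge\sigma_0\rho^{t-1}.$$

This holds at $t=1$. If it holds at $t$, then the first case in the definition of $\mathcal C$ applies. Consequently $\tilde g_t^{(1)}=0$, $e_{t+1}^{(1)}=\gamma t$ and $\|e_{t+1}\|=\rho\|a_t\|$. The first coordinate of the iterate stays at zero, and adding $g_{t+1}=(\gamma,0,0)$ increases the norm of $e_{t+1}$. This completes the induction, so $\|\nabla f(\theta_t)\|=\gamma$ for all $t$. $\square$

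**Proof of Theorem 4.** Use the buckets $\{1\}$ and $\{2,\dots,6\}$, and take $f(\theta)=f_\gamma(\theta^{(1)})$. Noise acts only on the second bucket. We first run Top-1 and rounding on this bucket alone, in units of $\sigma_0/4$.

At the first step, use the noise $\chi_1(2,1,-1,0,0)$. After rounding, all five entries equal $\pm M$ with $M=1$, and both signs occur. We preserve this form, with $M\ge1$, as follows. Each increment below is multiplied by the sign of the entry that receives it. By symmetry, suppose that the majority of entries are positive.

- **The signs split 3–2.** Give the majority a uniformly random permutation of $(2,1,-3)$, and the minority a uniformly random permutation of $(1,-1)$. The entries become $M+2,\ M+1,\ M-3,\ -M-1,\ -M+1$. Top-1 removes $M+2$, and the new extremes are $\pm(M+1)$.
- **The signs split 4–1.** Give two majority entries a uniformly random permutation of $(1,-1)$. Top-1 removes $M+1$ and leaves $0,\ M-1,\ M,\ M,\ -M$. The extremes remain $\pm M$. With probability $1/2$ the zero is rounded to $-M$, and then the next split is 3–2.

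The noise is conditionally centered and has norm at most $4$ units, that is, at most $\sigma_0$.

In any two consecutive steps after the first, $M$ increases with conditional probability at least $1/2$. The strong law for bounded martingale differences gives $\liminf_tM_t/t\ge1/4$ almost surely. The entry selected at step $t$ has magnitude at least $M_t+1$ units. Hence there is $\gamma\in(0,\gamma_0]$ such that, with probability at least $1/2$, the selected magnitude in the original scale exceeds $\gamma t$ for every $t\ge1$.

Now restore the first coordinate, and switch the noise off if that coordinate is ever selected. Assumptions 3–5 hold. The singleton bucket is stored exactly, so $a_t^{(1)}=\gamma t$ until its first selection. On the event above it is never selected, and $\theta_t^{(1)}=0$ for all $t$. Therefore $\mathcal R_T\ge\gamma^2/2$. $\square$
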